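# On Fitting a Markov Chain with Root-n Accuracy

Claude

*Autonomous unpublished manuscript*

A conditional density estimate must be nonnegative if one wants to simulate from it. We ask when a Markov chain fitted in this way can serve as the empirical distribution does for independent data. Suppose that the observed chain lives on the $d$-dimensional torus and has a transition density that is bounded away from zero and Hölder of known order $s$. The answer changes at
$$s_d=\max\Big\{\frac d2,\ \frac{d(d-1)}{d+2}\Big\}.$$
For $s>s_d$, re-weighted Nadaraya-Watson weights, re-weighted once more when $d\ge4$, yield a single chain that is efficient for all bounded functions of finitely many observations. It estimates the variances of bounded additive functionals at rate $n^{-1/2}$, uniformly over all horizons. Under Cramér's condition it bootstraps the standardized mean of a bounded function with error $O(n^{-1})$. For $s<s_d$, no estimator that is a probability law has either of the first two properties uniformly over the model and the functions.

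*Key Words and Phrases:* efficiency, lower bound, Markov bootstrap, negativity, plug-in property, RNW.

## 1 Introduction

Consider a stationary Markov chain $\{X_t\}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with transition density $f(y|x)$ and marginal density $g$. We observe $X_0,\dots,X_n$ and wish to estimate the law of the process by a law from which we can simulate.

For independent data the empirical distribution does this. It is efficient for all bounded functions at once, and it supports an accurate bootstrap (Singh, 1981). Its literal analogue for a chain moves from $X_i$ to $X_{i+1}$, and so merely replays the data. Smoothing removes this defect but creates bias, and the usual bias corrections create negative probabilities.

**A motivating example:** Let $X_t$ record the wind directions at $d$ stations. An analyst fits a generator of artificial records and passes it on. One user wants the probability of a week of offshore wind, and another wants the variance of an annual average. The analyst knows neither question in advance, so the generator should be accurate for all such questions.

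De Gooijer and Zerom (2003), building on Hall, Wolff and Yao (1999), showed that the re-weighted Nadaraya-Watson (RNW) estimator of $f$ combines nonnegativity with the bias of a local linear fit. Their result concerns one transition and has a nonparametric rate.

Simulation from estimated transitions was studied by Rajarshi (1990) and Paparoditis and Politis (2002). Horowitz (2003) obtained one-sided bootstrap errors $O(n^{-1+\epsilon})$, given sufficiently many derivatives. Bertail and Clémençon (2006, 2007) obtained $O_p(n^{-1})$ for chains with a known atom, and a slower rate when regeneration times must be estimated. For a recent treatment of discrete controlled chains, see Su, Banerjee and Klabjan (2026).

As to efficiency, sample averages are efficient for functions of two successive observations (Greenwood and Wefelmeyer, 1995), but not of three. Schick and Wefelmeyer (2002) found the efficiency bound for longer blocks and estimators attaining it for a given function. Asking one estimator to serve all functions is in the spirit of the plug-in property of Bickel and Ritov (2003).

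This paper finds the smoothness at which a single probability law can do so. Above $s_d$ we construct one, and its bootstrap attains the error $O(n^{-1})$ without an atom and with finitely many derivatives. Below $s_d$ we show that root-$n$ accuracy for all bounded functions of one transition forces an estimator, for some $f$, to copy observed stretches of the series.

Section 2 constructs the chain, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methods

Write $Y_i=X_{i+1}$ and $Z_i=(X_i,Y_i)$. Distances on the torus are in the maximum norm. All functions are measurable, and $K_h(u)=h^{-d}K(u/h)$.

### 2.1 *Block averages and RNW*

For a bounded function $\varphi$ of $(X_0,\dots,X_k)$, let $\Pi\varphi=E\varphi$. The efficient influence function and the variance bound are (Schick and Wefelmeyer, 2002)
$$H(x,y)=\sum_{t=-\infty}^k\big\{E(\varphi|X_{t-1}=x,X_t=y)-E(\varphi|X_{t-1}=x)\big\},\qquad \sigma^2(\varphi)=EH^2(Z_0). \tag{1}$$
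Averaging $\varphi$ over the observed blocks can be far from efficient. Let the $X_t$ happen to be independent, and let $\varphi=\gamma(X_0)\gamma'(X_2)$ with centred $\pm1$-valued factors. The average then has asymptotic variance $1/n$, although $\sigma(\varphi)=0$.

Next take a group of $\nu$ pairs, and let $K$ be the uniform density on $[-1,1]^d$. The RNW weights are carried by the $N(x)$ design points within distance $h$ of $x$. They maximize the empirical likelihood $\sum\log w_j$ subject to
$$\sum_jw_j(x)=1,\qquad \sum_jw_j(x)(X_j-x)=0, \tag{2}$$
which gives $w_j(x)=N(x)^{-1}\{1+\lambda^\top(X_j-x)/h\}^{-1}$. If there is no positive solution, we give every member of the group weight $1/\nu$.

For a function $F(x,y)$, put
$$F_w(x,y)=\sum_jw_j(x)F(X_j,y),\qquad DF=F_w-F,$$
and regard $f$ as such a function. For independent pairs, a response drawn with the RNW weights has density $f_w$ given the design. By (2), $Df=O(h^{\min(s,2)})$. Since $h$ must exceed $n^{-1/d}$, this bound can be brought below $n^{-1/2}$ only if $d\le3$.

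### 2.2 *The twice re-weighted chain*

Multiplying the weight of $Y_j$ by $1-\Delta(x,Y_j)$, where $\Delta=Df/f_w$, would remove the bias exactly. We need an estimate of $\Delta$ that is small and nearly unbiased, though its relative error may be large. We combine two familiar devices: multiplicative bias correction (Jones, Linton and Nielsen, 1995) and one-step estimation with sample splitting (Schick, 1986).

Fix a small $\varepsilon>0$, and put $\kappa=\varepsilon/40$, $J=\lceil n^\kappa\rceil$, $\eta=n^{-\varepsilon/4}$ and
$$h=n^{-1/d+\varepsilon},\qquad h_1=n^{-1/(2s+2d)},\qquad h_2=n^{-\frac{d+2}{2d(d+1)}+\varepsilon}.$$
Consider four groups $G_1,\dots,G_4$ of $\nu$ pairs each. Let $w_j$ and $w_j'$ be the RNW weights of $G_1$ and $G_2$. If $d\le3$, set $\hat\Delta=0$.

If $d\ge4$, estimate the joint density $p=gf$ twice, using a smooth, compactly supported product kernel $\tilde K\otimes\tilde K$ of order at least $s$. Let $\tilde p$ use $G_3$ and bandwidth $h_1$, and let $\hat p$ use $G_4$ and bandwidth $h_2$. Denote their integrals over $y$ by $\tilde g$ and $\hat g$. With $\tilde f=\tilde p/\tilde g$ and $\hat e=(\hat p-\tilde f\hat g)/\tilde g$, define
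$$\check\Delta=\frac{D\tilde f+D\hat e}{\tilde f_w}-\frac{(D\tilde f)\,\hat e_w}{\tilde f_w^2}. \tag{3}$$
Let $\hat\Delta$ be $\check\Delta$ truncated to $[-\eta,\eta]$, and zero where (3) is undefined.

In either case, put $\bar\Delta(x)=\sum_{G_1}w_j(x)\hat\Delta(x,Y_j)$ and
$$R(x,\cdot)=\sum_{j\in G_1}w_j(x)\{1-\hat\Delta(x,Y_j)\}\delta_{Y_j}+\bar\Delta(x)\sum_{j\in G_2}w'_j(x)\delta_{Y_j}. \tag{4}$$
The second term restores total mass one and avoids the bias that division would cause. After averaging (4) over the four cyclic rotations of the groups, each response has at least $(1-2\eta)/4$ times its RNW weight. For large $n$ the average is therefore a probability kernel.

**Definition and computation.** Let $\nu=\lfloor(n-J^2)/(4J^2)\rfloor$.

1. Cut the series into $J$ *folds* of $4\nu J$ consecutive pairs, with $J$ unused pairs after each fold. The folds contain $n_0=4\nu J^2\ge n-5J^2$ pairs in all.
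2. Split each fold into $J$ *subsamples* according to the time index modulo $J$. Split each subsample into four groups of size $\nu$.
3. Average (4) over the rotations and subsamples of fold $a$. Mix the result, in proportions $1-1/n$ and $1/n$, with the uniform law on the responses of that fold. Call this kernel $Q_a$.
4. From a response $x$ in fold $a$, move according to $Q_{a+1}(x,\cdot)$, counting folds modulo $J$.

The responses are almost surely distinct, so this defines a Markov chain on observed values. It has a unique stationary law, which gives mass $1/J$ to each fold. We write $\{X_t^*\}$ for the stationary chain and $\Pi^*$ for its law given the data. The construction does not involve the function to be estimated.

## 3 Asymptotic behaviour

We use the following conditions.

A.1 The density $f$ belongs to the class $\mathcal F$ of transition densities with $f\ge1/L$ whose Hölder norm of order $s>0$ on $\mathbb T^{2d}$ is at most $L$. Here $L\ge2$, and the norm dominates the supremum norm.

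A.2 We have $s>s_d$, and $\varepsilon$ is sufficiently small in terms of $s$ and $d$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $f\in\mathcal F$. Inequalities are asserted for all large $n$.

THEOREM 1. *Assume* A.1 *and* A.2.

*(i) For all $k\le n^\kappa/2$ and all $\varphi$ on $(\mathbb T^d)^{k+1}$ with $|\varphi|\le1$,*
$$\big\{nE(\Pi^*\varphi-\Pi\varphi)^2\big\}^{1/2}\le\sigma(\varphi)+Cn^{-\kappa},$$
*where $C$ does not depend on $k$ or $\varphi$.*

*(ii) For fixed $f$, $k$ and bounded $\varphi$,*
$$\sqrt n(\Pi^*\varphi-\Pi\varphi)=n^{-1/2}\sum_{i=0}^{n-1}H(Z_i)+o_p(1)\xrightarrow{D}\mathcal N(0,\sigma^2(\varphi)).$$

For $\gamma$ on $\mathbb T^{2d}$, let $S_m=\sum_{t=1}^m\gamma(X_{t-1},X_t)$ and $v_m=\mathrm{Var}(S_m)/m$. Let $\hat\Pi$ be an estimator whose values are laws of stationary processes on $\mathbb T^d$, and let $\hat v_m$ be the corresponding quantity under $\hat\Pi$. Define
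$$\mathcal R_n(\hat\Pi)=\sup_{f\in\mathcal F}\ \sup_{|\gamma|\le1}\ \sup_{m\ge1}\ nE\big\{(\hat\Pi\gamma-\Pi\gamma)^2+(\hat v_m-v_m)^2\big\}.$$

THEOREM 2. *Under* A.1 *and* A.2, $\mathcal R_n(\Pi^*)\le C$.

THEOREM 3. *Assume* A.1 *and* A.2. *Let $\gamma$ be a bounded real function on $\mathbb T^d$ satisfying Cramér's condition $\limsup_{|u|\to\infty}|\int e^{iu\gamma(y)}dy|<1$. Let $F_n$ be the distribution function of $S_n=\sum_{t=1}^n\gamma(X_t)$, standardized by its mean and standard deviation. Let $F_n^*$ be its counterpart under $\Pi^*$. Then, with $C$ depending also on $\gamma$,*
$$E\sup_x|F_n^*(x)-F_n(x)|\le C/n.$$

The converse covers all estimators, including randomized and non-Markov ones.

THEOREM 4. *Assume* A.1 *with $s<s_d$.*

*(i) If $\hat\Pi$ ranges over estimators whose values are probability measures on $(\mathbb T^d)^3$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{f\in\mathcal F}\ \sup_{|\varphi|\le1}\big\{nE(\hat\Pi\varphi-\Pi\varphi)^2-\sigma^2(\varphi)\big\}\ge1.$$

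*(ii) If $\hat\Pi$ ranges over estimators whose values are stationary laws, then $\inf_{\hat\Pi}\mathcal R_n(\hat\Pi)\to\infty$.*

REMARK 1. We have $s_d=d/2$ for $d\le4$. Thus any smoothness above $1/2$ suffices for a scalar series. For $d\le3$, the RNW weights with a very small bandwidth need no correction.

REMARK 2. The second branch of $s_d$ comes from nonnegativity. One observation changes (3) by about $(h/h_2)^2/(nh_2^{2d})$, and this must stay below one. With $h\approx n^{-1/d}$, that requirement determines $h_2$. The remaining bias $h^2h_2^{s-2}$ is below $n^{-1/2}$ precisely when $s>d(d-1)/(d+2)$. Theorem 4 shows that no other construction lowers this threshold.

REMARK 3. For comparison with Theorem 2, the moving block bootstrap of Künsch (1989) estimates $v_n$ at rate $n^{-1/3}$ in general, though it needs no Markov assumption. The functions used to prove Theorem 4(i) are products as in Section 2.1, and the constant 1 is the variance that block averaging has there.

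## 4 Concluding remarks

The case $s=s_d$ is left open. The torus and the lower bound on $f$ remove boundary effects and give uniform ergodicity. The bootstrap results of Horowitz and of Bertail and Clémençon allow other state spaces and cover studentized statistics, which Theorem 3 does not.

The folds provide independence in the proofs, at the price of making the fitted chain periodic. The tuning constants serve the asymptotic argument and are not recommendations for finite samples. It would be useful to dispense with the folds and to adapt to unknown $s$.

## Appendix: Proofs

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $f$ and in the functions and points involved. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $O_2$ for a bound in that norm. Put $\ell=\lceil\log^2n\rceil$, and note that $\eta J^9\to0$.

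Under A.1, $g$ is Hölder of order $s$ and $1/L\le g\le L$. The transition operator $P$ contracts oscillations by the factor $\vartheta=1-1/L$, and the $t$-step density is uniformly within $C\vartheta^t$ of $g$. Up to negligible total variation, the folds are therefore independent, and each single subsample consists of independent pairs with density $p$. We use these two approximations only for variables bounded by powers of $n$, so the resulting errors are negligible.

Kernels act on functions of paths. If $z$ is a path ending at $x$, then $P\psi(z)=\int\psi(z,y)f(y|x)dy$, and $Q_a\psi$ is defined likewise. Put
$$A_a\psi(z)=\frac1{4\nu J}\sum_{j\in\text{fold }a}\frac{K_h(x-X_j)}{g(X_j)}\Big\{\psi(z,Y_j)-\int\psi(z,y)f(y|X_j)dy\Big\}.$$

We also use the following *trimming* device. Let $\psi$ be independent of fold $a$, with oscillation at most a constant $b_0$. By Lemma 1(i) (in the Auxiliary results), for each $z$ we have w.o.p.
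$$|Q_a\psi(z)-P\psi(z)|\le C\eta b_0.$$
Trimming replaces $Q_a\psi(z)$ by $P\psi(z)$ wherever this inequality fails.

Suppose that kernels from distinct folds are applied in turn to a bounded function, with trimming at each step. The result differs from the untrimmed one by a random function $\chi$ for which $\sup_zE|\chi(z)|$ is negligible. Indeed, each trimming adds a negligible amount to this quantity, and applying an independent probability kernel cannot increase it.

*Proof of Theorem 1*

Let $\Pi_a^*$ be the fitted law given that $X_0^*$ lies in fold $a$. By Lemma 2(i), starting at time $-\ell$ with law $g$ and applying $Q_{a-\ell+1},\dots,Q_{a+k}$ changes $\Pi_a^*\varphi$ negligibly in $L^2$. These kernels come from distinct folds.

Let $\mu_t$ be the true law of $(X_{-\ell},\dots,X_t)$, and let $\psi_t$ be the conditional expectation of $\varphi$ given this path. Put $\chi_k=\varphi$, and let $\chi_{t-1}$ be $Q_{a+t}\chi_t$ after trimming. Then $|\chi_t|\le1$ and $|\chi_t-\psi_t|\le C\eta J$ everywhere. Also, $\chi_t$ is independent of fold $a+t$. Up to negligible errors,
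$$\Pi_a^*\varphi-\Pi\varphi=\mu_{-\ell}\chi_{-\ell}-\mu_k\chi_k=\sum_{t=-\ell+1}^k\mu_{t-1}(Q_{a+t}-P)\chi_t .$$
Apply Lemma 1(ii) to $\psi_t$ and, conditionally, to $\chi_t-\psi_t$. This gives
$$\Pi_a^*\varphi-\Pi\varphi=\sum_{t=-\ell+1}^k\mu_{t-1}A_{a+t}\psi_t+O_2(\eta J^3n^{-1/2}). \tag{5}$$
The right side is $O_2(J^2n^{-1/2})$. Combining this with the bound on $\chi_{-\ell}-\psi_{-\ell}$, we record that
$$|\Pi_a^*\varphi-\Pi\varphi|\le C\eta J\ \text{ w.o.p.},\qquad \|(\Pi_a^*\varphi-\Pi\varphi)^2\|_2\le C\eta J^3n^{-1/2}. \tag{6}$$

Now average (5) over $a$. By the Markov property, integrating $\psi_t(z,y)$ over the path $z$, given its endpoint $x$, yields $E(\varphi|X_{t-1}=x,X_t=y)$. Functions of $x$ alone cancel in $A_a$, and the terms of (1) with $t\le-\ell$ have a negligible sum. Hence
$$\Pi^*\varphi-\Pi\varphi=\frac1{n_0}\sum_j\big[H_h(Z_j)-E\{H_h(Z_j)|X_j\}\big]+O_2(\eta J^3n^{-1/2}), \tag{7}$$
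where the sum runs over all folds and
$$H_h(u,y)=g(u)^{-1}\int K_h(x-u)g(x)H(x,y)dx.$$
The summands in (7) are martingale differences. Within a window, $f$ and $g$ change by factors $1+O(\eta)$. Jensen's inequality thus gives $EH_h^2(Z_0)\le(1+C\eta)\sigma^2(\varphi)$. Since $\sigma(\varphi)\le CJ$, part (i) follows.

For fixed $f$ and $\varphi$ we have $H_h\to H$ in $L^2$, and $E\{H(Z_0)|X_0\}=0$. Part (ii) follows from (7) and the central limit theorem for stationary ergodic martingale differences. ∎

*Proof of Theorem 2*

The mean is covered by Theorem 1. Subtract $\Pi\gamma$ from $\gamma$, and write $\xi_t=\gamma(X_{t-1},X_t)$. Let $c_j$ be the $j$th cumulant of $S_m$. Let $c^*_{j,a}$ be its value under $\Pi_a^*$, and let $\bar c_j$ be the average of these values over $a$. With Theorem 3 in view, we prove that
$$\|\bar c_j-c_j\|_2\le Cmn^{-1/2},\qquad j\le4. \tag{8}$$

Each cumulant is the sum of the joint cumulants of $(\xi_{t_1},\dots,\xi_{t_j})$ over tuples $\mathbf t$. Let $G$ be the largest gap between successive ordered times of $\mathbf t$, with $G=0$ if $j=1$. Up to translation, at most $C(G+1)^2$ tuples have largest gap $G$.

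A joint cumulant is a polynomial in moments, and it vanishes when the two sides of a gap are independent. Let $\beta$ be as in Lemma 2 and put $\bar\beta=\min(\beta,1-1/n)$. By the definition of $\beta$ and the uniform component of $Q_a$, any $\ell$ steps of the fitted chain contract oscillations within a fold by the factor $\bar\beta$. A fitted joint cumulant with $G>\ell$ is therefore at most $C\bar\beta^{\lfloor(G-1)/\ell\rfloor}$ in absolute value. All such tuples contribute at most $Cm\bar\beta(n\ell)^3$, which is $m$ times a negligible quantity in $L^2$. The same conclusion holds for the true chain.

For $G\le\ell$, linearize the polynomial at the true moments. Its linear part is the expectation of a bounded block function $\varphi_{\mathbf t}$, which we shift to start at time 0. The quadratic remainder is controlled by (6). Averaging over $a$ gives
$$m^{-1}(\bar c_j-c_j)=(\Pi^*-\Pi)\varphi+O_2(\ell^3\eta J^3n^{-1/2}),\qquad \varphi=m^{-1}\sum_{\mathbf t:\,G\le\ell}\varphi_{\mathbf t}.$$
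Here $|\varphi|\le C\ell^3$. By Theorem 1(i), it remains to show that $\sigma(\varphi)\le C$.

The difference $E(\varphi_{\mathbf t}|X_{t-1},X_t)-E\varphi_{\mathbf t}$ is the derivative of the joint cumulant at the true law of $(\xi_{t_1},\dots,\xi_{t_j})$, in the direction of the conditional law. Suppose that $G\ge4$. Up to $C\vartheta^{G/2}$ in total variation, both laws are products over the two sides of the largest gap, and they share the factor on the side farther from $t$. Every mixture of two such products is again a product, so the cumulant vanishes along the segment joining them. The derivative is thus $O(\vartheta^{G/2})$. This bound is trivial for $G<4$.

For $t\le0$, the terms of (1) gain a further factor $\vartheta^{|t|}$. Hence $\sigma(\varphi_{\mathbf t})\le C(G+1)\vartheta^{G/2}$. Since $\sigma$ is a seminorm, summation gives $\sigma(\varphi)\le C$, and (8) follows.

Finally, the variance of $S_m$ under $\Pi^*$ equals
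$$\bar c_2+J^{-1}\sum_a(c^*_{1,a}-\bar c_1)^2. \tag{9}$$
Complete cycles of folds cancel in $c^*_{1,a}-\bar c_1$, so this difference is at most $2J\max_{a'}|\Pi^*_{a'}\gamma|$ in absolute value. By (6), the second term of (9) is $O_2(\eta J^6n^{-1/2})$. The theorem now follows from (8). ∎

*Proof of Theorem 3*

Centre $\gamma$, and take $m=n$ in the preceding proof. For $G\le\ell$, the error of a fitted joint cumulant is $J$-periodic under translation of $\mathbf t$. By (6), it is $O(\eta J)$ w.o.p. Cancelling complete cycles, we find that w.o.p.
$$\max_a|c^*_{j,a}-\bar c_j|\le1,\qquad \bar c_j-c_j=o(n)\quad(j\le4),\qquad \beta\le1/100. \tag{10}$$
We work on this event. The true cumulants $c_j$ are $O(n)$. By (16) below, $|Ee^{iuS_n}|\le(1-cu^2)^{\lfloor n/2\rfloor}$ for $|u|\le1$, and letting $u\to0$ gives $c_2\ge cn$. By (9), the fitted variance is $V=\bar c_2+O(1)$, which is of order $n$.

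We next bound the remainder of the cumulant expansion. Divide time into blocks with lengths between $\ell$ and $2\ell$. Let $M_z$ be the fitted transition operator over a block, weighted by $\exp(z\sum\xi_t)$. For complex $|z|\le c/\ell$, it is within $1/100$ of $M_0$ as an operator for the supremum norm.

Suppose that $|\psi-1|\le1/4$, and let $\lambda$ be the value of $M_z\psi$ at a fixed state of the starting fold. Since $\beta\le1/100$, we have $|\lambda-1|\le1/3$ and $|M_z\psi/\lambda-1|\le1/4$. Iterating, $\Pi_a^*e^{zS_n}$ is a product of at most $n$ analytic factors, each within $1/3$ of one. Its logarithm is analytic and bounded by $n$. By Cauchy's estimates, the Taylor remainder after degree four is $O(n\ell^5|z|^5)$ on the disc of half the radius.

Put $\varrho=c_3/c_2^{3/2}$ and $d_a=(c^*_{1,a}-\bar c_1)/\sqrt V$, and let
$$\Gamma=1+n^{-1/2}(|\bar c_2-c_2|+|\bar c_3-c_3|).$$
Then $d_a=O(n^{-1/2})$ and $\sum_ad_a=0$. By (8), $E\Gamma\le C$. For $|t|\le\sqrt nJ^{-1/4}$, the logarithm of the characteristic function of $(S_n-\bar c_1)/\sqrt V$ under $\Pi_a^*$ equals
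$$-t^2/2+itd_a+\varrho(it)^3/6+O\{\Gamma n^{-1}(t^2+t^4)\}.$$
By (10) and the remainder bound, it also differs from $-t^2/2$ by at most $C(|t|+|t|^3)/\sqrt n\le1+t^2/4$. Exponentiate and average over $a$. In this range, the characteristic function $\phi^*$ of $F_n^*$ satisfies
$$|\phi^*(t)-\phi_0(t)|\le C\Gamma n^{-1}(t^2+t^6)e^{-t^2/4},\qquad \phi_0(t)=e^{-t^2/2}\{1+\varrho(it)^3/6\}.$$

Here $\phi_0$ is the Fourier-Stieltjes transform of $\Psi=\Phi-\varrho\Phi'''/6$, where $\Phi$ is the standard normal distribution function. Esseen's inequality (Feller, 1971, Section XVI.3) states that
$$\sup_x|F_n^*-\Psi|\le\frac1\pi\int_{-n}^n\frac{|\phi^*(t)-\phi_0(t)|}{|t|}dt+\frac{24\sup|\Psi'|}{\pi n}.$$
The range just treated contributes $O(\Gamma/n)$. On the remaining range, the contribution of $\phi_0$ is negligible. Substituting $u=t/\sqrt V$ bounds that of $\phi^*$ by
$$\int_{J^{-1/3}\le|u|\le n}|\Pi^*e^{iuS_n}|\,\frac{du}{|u|},$$
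which has negligible expectation by Lemma 2(ii). Thus $E\sup|F_n^*-\Psi|\le C/n$.

The same argument applies to the true chain, with $d_a=0$, with $\Gamma=1$, and with (16) for the high frequencies. It gives $\sup|F_n-\Psi|\le C/n$. ∎

*Proof of Theorem 4*

(i) It suffices to consider estimators for which the supremum is at most one. Since $\sigma(\varphi)\le C$ for $k=2$, they satisfy the hypothesis of Lemma 3 with a fixed $M$. Take $f$, $\delta$ and $\mathcal C$ from that lemma.

Let $\gamma$ and $\gamma'$ assign independent random signs to the cells of mesh $\delta$, and put $\varphi=\gamma(x_0)\gamma'(x_2)$. By (1),
$$\sigma(\varphi)\le C\Big(\Big|\int\gamma\Big|+\Big|\int\gamma'\Big|+n^{-1/4}\Big),$$
so the average of $\sigma^2(\varphi)$ over the signs tends to zero. The average of $(\hat\Pi\varphi-\Pi\varphi)^2$ is
$$\sum_{I,I'}\{(\hat\Pi-\Pi)(x_0\in I,\ x_2\in I')\}^2,$$
summed over pairs of cells. At most $n$ such pairs contain some $(X_i,X_{i+2})$. Their union has $\hat\Pi$-mass at least $\hat\Pi(\mathcal C)$ and $\Pi$-mass at most $2n\delta^{2d}=o(1)$. By the Cauchy-Schwarz and Jensen inequalities, the expected sum is at least $\{1-\tau-o(1)\}^2/n$. Since $\tau$ is arbitrary, (i) follows.

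(ii) Suppose that $\mathcal R_n(\hat\Pi)\le M$ along a subsequence. Fix $m\ge2$ and apply Lemma 3 with $k=m$ and $\tau=1/2$. Let $\Sigma$ and $\hat\Sigma$ be the covariance matrices, under $\Pi$ and $\hat\Pi$, of the cell counts of $(x_1,\dots,x_m)$. For a random sign function $\gamma$ of one coordinate, $m(\hat v_m-v_m)$ is the quadratic form of $\hat\Sigma-\Sigma$ in the signs. Its mean square over the signs is at least $2\sum_{I\ne I'}(\hat\Sigma-\Sigma)_{II'}^2$.

Let $\mathcal D$ consist of the ordered pairs of distinct cells that contain some $(X_i,X_j)$ with $0<|i-j|<m$. Then $|\mathcal D|\le2m(n+1)$, and
$$\sum_{\mathcal D}(\hat\Sigma-\Sigma)_{II'}\ge m(m-1)\hat\Pi(\mathcal C)-m^2|\mathcal D|^{1/2}\sum_I\hat\Pi(x_0\in I)^2-2m^2|\mathcal D|\delta^{2d}.$$
By (17) below, the sum over $I$ has expectation $O(1/n)$. The last two terms therefore have expectation $o(1)$. The Cauchy-Schwarz inequality now gives $M\ge(m-1)^2/(4m)$, which is false for large $m$. ∎

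**Auxiliary results**

LEMMA 1. *Assume* A.1 *and* A.2, *and let $\psi$ be nonrandom with $|\psi|\le1$.*

*(i) For each $z$, $|Q_a\psi(z)-P\psi(z)|\le C\eta$ w.o.p.*

*(ii) If $\mu$ is a law on paths whose endpoint has a density bounded by $L$, then*
$$\|\mu(Q_a-P-A_a)\psi\|_2\le C\eta Jn^{-1/2},\qquad \|\mu A_a\psi\|_2\le CJn^{-1/2}.$$

PROOF: The uniform component of $Q_a$ contributes $O(1/n)$. By the triangle inequality, it suffices to treat one kernel (4), built from independent pairs, together with the corresponding average over $G_1$ in $A_a$. Note that $\nu^{-1/2}\le CJn^{-1/2}$. For small $\varepsilon$, we have $h^{\min(s,1)}\le\eta$, and $\nu h^d\eta^2$ grows as a power of $n$.

*The weights.* Apply Bernstein's inequality, bracketing the windows by polynomially many cubes. W.o.p. and uniformly in $x$, we get $N(x)=\nu(2h)^dg(x)\{1+O(\eta)\}$. Likewise, the vectors $u_j=(X_j-x)/h$ in the window have mean $O(\eta)$ and second moment matrix at least $c$ times the identity.

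The convex function $-N(x)^{-1}\sum\log(1+\lambda^\top u_j)$ thus has gradient $O(\eta)$ at zero and is uniformly strongly convex near zero. It has a minimizer $\lambda=O(\eta)$, which yields the solution of (2). Consequently,
$$w_j(x)=\{1+O(\eta)\}\frac{K_h(x-X_j)}{\nu g(X_j)}. \tag{11}$$
Part (i) follows from Hoeffding's inequality given the design, since $|Df|\le C\eta$ and $|\hat\Delta|\le\eta$.

*The correction.* If $d\le3$, then $\min(s,2)>d/2$, so $|\Delta|\le Ch^{\min(s,2)}\le\eta n^{-1/2}$ for small $\varepsilon$.

Let $d\ge4$, so that $s>2$, and put $e=f-\tilde f$. We use the usual bias bound for kernel estimators and Bernstein's inequality on a grid. W.o.p., the $x$-derivatives of order $j\le2$ of $e$ and of $g/\tilde g-1$ are uniformly $O(n^\varepsilon h_1^{s-j})$. Condition on such a $G_3$, and on a design of $G_1$ satisfying (2) and (11). By (2), $|DF|$ is at most $Ch^2$ times the largest second $x$-derivative of $F$ in the window.

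W.o.p., no box of side $h_2$ contains more than $n^\varepsilon$ pairs of $G_4$. Also, $(h/h_2)^2=n^{-1/(d+1)}$ and $nh_2^{2d}=n^{-1/(d+1)+2d\varepsilon}$. Hence, w.o.p.,
$$\sup|\check\Delta|\le C(h/h_2)^2\{1+n^\varepsilon/(\nu h_2^{2d})\}\le\eta, \tag{12}$$
so the truncation is inactive.

Let $E_4$ denote expectation over $G_4$. Then $E_4\hat e=e+e(g/\tilde g-1)$, plus a function whose $x$-derivatives up to order two are $O(h_2^{s-2})$. Moreover, replacing $\hat e$ by $e$ in (3) gives exactly
$$\Delta+\frac{e_w}{\tilde f_w}\Big(\frac{Df}{f_w}-\frac{D\tilde f}{\tilde f_w}\Big).$$
Leibniz's rule now yields
$$|E_4\check\Delta-\Delta|\le Ch^2\big(h_2^{s-2}+n^{2\varepsilon}h_1^{2s-2}\big)\le\eta n^{-1/2}. \tag{13}$$
To verify the last inequality, set $\varepsilon=0$. The two terms are then powers of $1/n$ with exponents
$$\frac2d+\frac{(s-2)(d+2)}{2d(d+1)}\qquad\text{and}\qquad\frac2d+\frac{s-1}{s+d}.$$
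Both increase strictly in $s$. At $s=s_d$ they equal $1/2$ and $(d+2)/(2d+1)>1/2$. So (13) holds for $s>s_d$ and small $\varepsilon$.

Finally, $\hat e$ is the average over $G_4$ of the functions
$$\tilde K_{h_2}(x-X_i)\{\tilde K_{h_2}(y-Y_i)-\tilde f(x,y)\}/\tilde g(x).$$
Let $\zeta_i$ be the image of the $i$th function under the linear part of (3). Since $h\le h_2$,
$$\check\Delta-E_4\check\Delta=\nu^{-1}\sum_{i\in G_4}(\zeta_i-E_4\zeta_i),\qquad \iint|\zeta_i|\le C(h/h_2)^2\le\eta. \tag{14}$$

*The expansion.* Put $\chi(z,y)=\psi(z,y)-\sum_{G_2}w'_j(x)\psi(z,Y_j)$, so that $|\chi|\le2$. Let $[\,\cdot\,]_j$ denote evaluation at $y=Y_j$ minus integration against $f(y|X_j)$. Since $f_w\Delta=f_w-f$ integrates to zero in $y$,
$$(R-P)\psi=\sum_{G_1}w_j[\psi]_j-\sum_{G_1}w_j[\hat\Delta\chi]_j-\int f_w\chi\,(\hat\Delta-\Delta)\,dy. \tag{15}$$
Integrate against $\mu$, noting that $\int K_h(x-X_j)\mu(dz)\le L$.

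Given everything except the responses of $G_1$, each of the two sums has independent centred terms. By (11), the terms of the first sum differ from those of the linear statistic by $O(\eta/\nu)$. The terms of the second sum are themselves $O(\eta/\nu)$. Both errors are therefore $O_2(\eta\nu^{-1/2})$. The last term of (15) has the same order, directly if $d\le3$ and by (12)–(14) otherwise. The linear statistic has independent centred terms of size $O(1/\nu)$, so it is $O_2(\nu^{-1/2})$. This proves (ii). ∎

LEMMA 2. *Assume* A.1 *and* A.2.

*(i) Let $U_a=Q_{a+1}\cdots Q_{a+\ell}$. Let $\beta$ be the largest total variation norm of $\delta_xU_a-gU_a$, over all $a$ and all responses $x$ in fold $a$. Then $E\beta$ is negligible.*

*(ii) For $\gamma$ as in Theorem 3, $E|\Pi^*e^{iuS_n}|$ is negligible, uniformly in $|u|\ge J^{-1/3}$.*

PROOF: We first make an observation. Let $\Lambda$ be a random complex measure with at most $n$ atoms, no other mass, and bounded norm. Suppose that $\sup_{|\psi|\le1}E|\Lambda\psi|$ is negligible. Then so is $E\|\Lambda\|$. To see this, average $|\Lambda\psi|^2$ over random sign functions on a grid and let the mesh tend to zero. By Fatou's lemma, the expected sum of the squared moduli of the atoms is negligible. The Cauchy-Schwarz inequality then costs only a factor $\sqrt n$.

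(i) Each trimmed step reduces the bound on the oscillation by the factor $\vartheta+C\eta$. Hence $E|U_a\psi(x)-gU_a\psi|$ is negligible for fixed $x$ and $|\psi|\le1$. Apply the observation. Then sum over the responses of fold $a$, which are independent of $U_a$, and over $a$.

(ii) Cramér's condition implies $|\int e^{iu\gamma}|\le1-c\min(u^2,1)$. Put $P_u\psi=P(e^{iu\gamma}\psi)$. Since $f(y|x)f(y'|y)\ge L^{-2}$, splitting off this constant and integrating over $y$ gives
$$\sup|P_u^2\psi|\le\{1-c\min(u^2,1)\}\sup|\psi|. \tag{16}$$
Now multiply by $e^{iu\gamma}$ before each fitted step. This does not affect the error bound for trimming. Two trimmed steps reduce the bound on the supremum norm by the factor $1-cJ^{-2/3}+C\eta$, so the bound is negligible after $\lfloor J/2\rfloor$ steps.

By the observation, the complex measure generated by these steps from a fixed starting point has negligible expected norm. Sum over the starting points as in (i). The remaining steps contribute a factor of modulus at most one. ∎

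LEMMA 3. *Let $s<s_d$, and fix $k\ge1$, $M$ and $\tau>0$. Let $\hat\Pi$ take values in the probability measures on $(\mathbb T^d)^{k+1}$. Suppose that $E(\hat\Pi\varphi-\Pi\varphi)^2\le M/n$ for all $f\in\mathcal F$ and all $|\varphi|\le1$ that depend on two successive coordinates.*

*Then, for large $n$, there are a grid of mesh $\delta=o(n^{-1/d})$ and an $f\in\mathcal F$, with $g\equiv1$ and $|f-1|\le n^{-1/4}$, such that*
$$E\hat\Pi(\mathcal C)\ge1-\tau.$$
*Here $\mathcal C$ is the set of blocks whose coordinates lie in distinct cells, these being in order the cells of some observed stretch $(X_i,\dots,X_{i+k})$.*

PROOF: Fix two successive coordinates, and for the moment let $\hat\Pi$ and $\Pi$ denote the corresponding marginals. Applying the hypothesis to random sign functions shows that, for every finite partition,
$$E\sum_B\{\hat\Pi(B)-\Pi(B)\}^2\le M/n. \tag{17}$$

*The prior.* For a small $\alpha>0$, put $r=n^{-1/d-\alpha}$ and
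$$\begin{aligned}b&=r,&\theta&=n^{-1/2+\alpha}&&\text{if }d\le4,\\ b&=n^{-\frac{d+2}{2d(d+1)}-\alpha},\quad&\theta&=n^{-\frac12+\frac1{d+1}+\alpha}\quad&&\text{if }d\ge5.\end{aligned}$$
Round $b$ down to the reciprocal of an integer. Since $s<s_d$, we can choose $\alpha$ so that $\theta b^{-s}\to0$ and $\theta\ell n^{1/4}\to0$. Take $\delta$ of order $(rn^{-1/d})^{1/2}$, with $1/\delta$ an integer.

Partition $\mathbb T^{2d}$ into boxes $B$ of side $b$. For a point $z$, let $B(z)$ be its box and $\bar z\in[-1/2,1/2]^{2d}$ its rescaled position in that box. Let $0\le\rho\le1$ be smooth, compactly supported inside this cube, and equal to one on a set of volume at least $1-\tau_1$. With $\|\cdot\|$ the Euclidean norm, put
$$q(\bar z)=(1,\ \bar z,\ \|\bar z\|^2),\qquad u_{B,j}(z)=1_B(z)\,q_j(\bar z)\,\rho(\bar z).$$
For $u(x,y)$, write $u^\circ=u-\int u\,dx-\int u\,dy+\iint u$. With independent random signs $\omega_{B,j}$, define
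$$f=1+\theta\sum_{B,j}\omega_{B,j}u^\circ_{B,j}.$$
The perturbation has supremum norm $O(\theta)$ and Hölder norm $O(\theta b^{-s})$. It integrates to zero in each variable. So $f\in\mathcal F$ and $g\equiv1$ for large $n$, and the likelihood is $\prod_if(Z_i)$. Expectations now include the signs.

*Posterior means.* W.o.p., every box contains at most $\ell$ pairs, and every grid cube of side $b$ in $\mathbb T^d$ contains at most $\ell(1+nb^d)$ observations. This follows by binomial domination from $f\le2$, treating even and odd pairs separately. Put $e_n=\ell(b^d+nb^{2d})$. On this event,
$$\sum_i|u^\circ_{B,j}-u_{B,j}|(Z_i)\le Ce_n.$$
Let $f_-=1+O(\theta)$ be $f$ without the term $(B,j)$. Given the data and all other signs, the mean of $\omega_{B,j}$ is
$$\tanh\sum_i\operatorname{artanh}\frac{\theta u^\circ_{B,j}(Z_i)}{f_-(Z_i)}=\theta\sum_iu_{B,j}(Z_i)+O(\theta e_n+\theta^2\ell^2).$$
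The same expansion therefore holds given the data alone.

For a bounded vector function $q'$, apply the hypothesis to $\varphi(z)=\sum_j\omega_{B(z),j}\,q'_j(\bar z)$, for each value of the signs. It gives $|E\hat\Pi\varphi-E\Pi\varphi|\le Cn^{-1/2}$. Direct calculation gives $E\Pi\varphi=\theta\{\int q'^\top q\,\rho+O(b^d)\}$. Inserting the posterior means and dividing by $\theta$, we obtain
$$E\int\sum_{i:\,Z_i\in B(z)}q'(\bar z)^\top q(\bar Z_i)\,\rho(\bar Z_i)\,\hat\Pi(dz)=\int q'^\top q\,\rho+O\Big(e_n+\frac1{\theta\sqrt n}\Big). \tag{18}$$

*Exceptional boxes.* By (17) and the Cauchy-Schwarz inequality, a random collection of boxes of expected size at most $\pi_0n$ has expected $\hat\Pi$-mass at most $2\pi_0nb^{2d}+\sqrt{M\pi_0}$. We apply this to three collections.

* For boxes containing two or more pairs, we may take $\pi_0=Ce_n$.
* For boxes containing a pair with $\rho(\bar Z_i)<1$, we may take $\pi_0=2\tau_1$.
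* Call an observation *bad* if it shares its cell of mesh $\delta$ with another observation, or lies within $r$ of the boundary of that cell. For boxes containing a pair with a bad endpoint, we may take $\pi_0=C(n\delta^d+r/\delta)=o(1)$.

*Location of the mass.* First take $q'=(1,0,\dots,0)$ in (18). Multiply occupied boxes contribute $O(\ell\sqrt{e_n})=o(1)$. Hence the occupied boxes have expected mass at least $1-\tau_1-o(1)$. If $d\le4$, every point of such a box is within $r$ of its occupant.

If $d\ge5$, also take $q'(\bar z)=(\|\bar z\|^2,-2\bar z,1)$. Then $q'(\bar z)^\top q(\bar Z_i)=\|\bar z-\bar Z_i\|^2$, and the integral on the right of (18) vanishes. Because $\hat\Pi$ is nonnegative, Markov's inequality applies. The expected mass that lies in occupied, nonexceptional boxes and is farther than $r$ from the occupant is at most
$$C(b/r)^2\Big(e_n+\frac1{\theta\sqrt n}\Big)\le Cn^{1/(d+1)}\Big(e_n+\frac1{\theta\sqrt n}\Big)=o(1).$$

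In both cases, apart from expected mass $\tau_1+\sqrt{2M\tau_1}+o(1)$, the two coordinates lie in the cells of some $X_i$ and $X_{i+1}$, each of which is alone in its cell.

Apply this conclusion to all $k$ successive pairs of a block. Neighbouring pairs share a coordinate, and the cell of that coordinate contains only one observation. The corresponding time indices must therefore be consecutive, so the block belongs to $\mathcal C$. For small $\tau_1$, the prior average of $E\hat\Pi(\mathcal C)$ is at least $1-\tau$. Some choice of the signs attains this bound. ∎
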